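# How many shots does a nonlinear boundary-value problem need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider uniformly well-posed nonlinear differential systems with linear two-point boundary conditions. The right-hand side has $r\ge1$ bounded derivatives, and the cost is the number of points at which it is evaluated together with its derivatives. An algorithm may sweep the interval $k$ times, in either direction, and is otherwise arbitrary. We find the order of the minimal deterministic error with $n$ evaluations, with constants independent of $n$ and $k$. The exponent depends on the boundary conditions only through the smaller rank $\nu\ge1$ of the two boundary matrices. For $r\ge2$, the optimal cost $\varepsilon^{-1/r}$, which Kacewicz obtained with order $\log\log(1/\varepsilon)$ shots, is reached with an explicit number of sweeps independent of $\varepsilon$. One sweep fewer increases the exponent. For $r=1$, the optimal cost requires, and is reached with, $\log\log(1/\varepsilon)/\log(1+1/\nu)+O(1)$ sweeps. For randomized algorithms and each fixed $k$, we find the minimal error up to a logarithmic factor.

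## 1. Introduction

An initial-value problem can be solved at optimal cost in a single pass over the interval. By superposition, so can a linear boundary-value problem. Methods for nonlinear boundary-value problems, on the other hand, traverse the interval repeatedly, once for each shot or each linearization.

Kacewicz [9] showed that this repetition need not increase the order of the cost. If successive Newton steps are computed with properly increasing precision, the whole shooting process costs a constant multiple of its last step. This removed a logarithmic factor from the upper bound of [8]. For standard information and right-hand sides of smoothness $r\ge2$, it gave the complexity $\Theta(\varepsilon^{-1/r})$. The number of shots, however, remains of order $\log\log(1/\varepsilon)$, and the case $r=1$ is not covered.

In this paper we determine how far the number of shots can be reduced, and at what price. A *sweep* is any sequence of evaluations of the right-hand side that is monotone in time. Within a sweep an algorithm may be fully adaptive and may follow any number of trajectories. Its memory and arithmetic are unrestricted.

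We treat uniformly well-posed problems with conditions $B_0z(0)+B_1z(1)=0$, where $\nu=\min\{\operatorname{rank}B_0,\operatorname{rank}B_1\}\ge1$. We show that the minimal deterministic error with $n$ evaluations in $k$ sweeps is of order

$$
n^{-r\min\{1,u_k\}},\qquad u_k=\frac{1+\lambda+\dots+\lambda^{k-1}}{\nu+1},\qquad \lambda=\frac{r\nu}{\nu+1},
$$

uniformly in $k$ (Theorems 1 and 3). We also find the exact exponent for randomized algorithms (Theorems 2 and 3).

It follows that the restriction $r\ge2$ in [9] marks a real change in the problem. For $r\ge 2$, a bounded number of deterministic sweeps gives the optimal cost. For $r=1$, order $\log\log(1/\varepsilon)$ sweeps are needed (Theorem 4). For antiperiodic conditions, that many are also needed for every $r\ge2$ by any deterministic algorithm whose cost is not exponential in the dimension (Theorem 5).

We know of no earlier lower bounds on the number of sweeps for this problem. The closest results restrict adaption instead of the order of evaluations; see [10] for nonadaptive solution of initial-value problems and [3] for fixed points computed in rounds. Such restrictions already make initial-value problems harder, whereas ours does not.

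Several of our tools come from elsewhere. The lower bounds use the idea of pointer chasing from communication complexity [11]. The deterministic sweep transports local Taylor approximations, as in [2]. The randomized exponent $r+1/2$ is known for initial-value problems [6] and was identified for boundary-value problems in [5]. Our randomized sweep combines the multilevel method for parametric problems [4,7] with Bernoulli sampling of levels, as used in [12]. The exponent for one randomized sweep is that of parametric integration [7].

## 2. Algorithms that sweep the interval

We deal with the problem

$$
z'(t)=Az(t)+f(t,z(t)),\quad t\in[0,1],\qquad B_0z(0)+B_1z(1)=0, \tag{1}
$$

where $f:[0,1]\times\mathbb R^d\to\mathbb R^d$. The $d\times d$ matrices $A,B_0,B_1$ are known, and $N=B_0+B_1e^A$ is nonsingular. Inhomogeneous conditions reduce to (1) by subtracting the solution for $f=0$. We assume that

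$$
\nu=\min\{\operatorname{rank}B_0,\operatorname{rank}B_1\}\ge1. \tag{2}
$$

The excluded case $\nu=0$ is an initial- or terminal-value problem. For separated conditions, $\nu$ is the smaller of the numbers of conditions at the two ends. For periodic conditions, $\nu=d$.

We write $|\cdot|$ for the Euclidean norm and the induced operator norms, $\|\cdot\|$ for the supremum norm on $[0,1]$, and $\log$ for the natural logarithm. Let $y(t,x)$ solve the differential equation with $y(0,x)=x$, and let $F(x)=B_0x+B_1y(1,x)$.

Fix an integer $r\ge1$, a number $D>0$, and $0<\mu<1/|N^{-1}|$. The class $\mathcal F$ consists of those $f\in C^r$ whose partial derivatives of orders $0,\dots,r$ are bounded by $D$, and for which $F$ has a zero $\alpha$ satisfying

$$
|F(x)|\ge\mu|x-\alpha|,\qquad x\in\mathbb R^d. \tag{3}
$$

Then $z=y(\cdot,\alpha)$ is the unique solution of (1).

Every $f$ of sufficiently small $C^r$ norm belongs to $\mathcal F$. Indeed, $F(x)-Nx=B_1\int_0^1e^{A(1-t)}f(t,y(t,x))\,dt$ then has a small Lipschitz constant. Our lower bounds use only such functions, so they concern well-conditioned, nearly linear problems.

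By variation of constants, (1) is equivalent to

$$
z(t)=\int_0^1G(t,s)f(s,z(s))\,ds,\qquad G(t,s)=e^{At}P_\pm e^{-As}\quad\text{for }\pm(s-t)>0, \tag{4}
$$

where $P_+=-N^{-1}B_1e^A$ and $P_-=N^{-1}B_0$. In particular, $\|z\|\le R$ for a known constant $R$.

As in [8,9], we also consider the scalar problem

$$
z''(t)=f(t,z(t)),\qquad z(0)=z(1)=0. \tag{5}
$$

Written as a system for $(z,z')$, it has the form (1) with $\nu=1$. We admit those $f$ for which $(0,f)\in\mathcal F$, and measure the error in $z$. Upper bounds for (1) therefore apply to (5).

### 2.1. The number of sweeps and the minimal error

One *evaluation* at $(t,y)$ returns $f(t,y)$ and all its partial derivatives of order at most $r$. A deterministic algorithm chooses at most $n$ points adaptively and returns a function $\tilde z$. As in the definition of complexity in [9], only evaluations are counted.

The algorithm uses $k$ *sweeps* if its evaluations form $k$ consecutive, possibly empty, groups of the following kind. Before each group it selects a direction, $+$ or $-$. Within the group the arguments $t$ are nondecreasing for $+$ and nonincreasing for $-$. The direction, and the decision to end a sweep, may depend on everything computed so far.

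A randomized algorithm is a random choice of such a deterministic algorithm, with the usual measurability. Let $e_k^{\rm det}(n)$ be the infimum of $\sup_{f\in\mathcal F}\|z-\tilde z\|$ over deterministic algorithms. Let $e_k^{\rm ran}(n)$ be the infimum of $\sup_{f\in\mathcal F}\mathbb E\|z-\tilde z\|$ over randomized ones.

The numbers $u_k$ of the introduction satisfy

$$
u_0=0,\qquad (\nu+1)u_{j+1}=1+r\nu u_j. \tag{6}
$$

For the randomized setting we define

$$
\bar r=r+\tfrac12,\qquad \kappa=\min\Big\{\frac{\bar r}{\nu+1},\frac r\nu\Big\},\qquad w_0=0,\qquad w_{j+1}=\kappa(1+\nu w_j). \tag{7}
$$

Both sequences increase. The letters $c,C$ denote positive constants depending on $A,B_0,B_1,r,D,\mu$. In Sections 3.2 and 4.2 they may also depend on $k$.

### 2.2. A deterministic sweep

For the upper bounds we may assume that $\nu=\operatorname{rank}B_1$. Otherwise we reverse time, which changes $\mu$ in (3) only by a constant factor.

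By (4), $\alpha$ lies in the $\nu$-dimensional space $V=\operatorname{range}P_+$. It therefore lies in a known cube $Q_0\subset V$ centered at $0$. All cubes in Sections 2 and 3 are contained in $Q_0$ and have edges parallel to its edges.

**Lemma 1.** *Let a finite set $\Gamma\subset Q_0$ contain a point within distance $\delta$ of $\alpha$. Suppose that $\|\tilde y(\cdot,x)-y(\cdot,x)\|\le E$ for all $x\in\Gamma$. If $\tilde x$ minimizes $|B_0x+B_1\tilde y(1,x)|$ over $\Gamma$, then $\|\tilde y(\cdot,\tilde x)-z\|\le C(E+\delta)$.*

**Proof.** The minimized function differs from $|F|$ by at most $CE$, and $F$ is Lipschitz. Hence $|F(\tilde x)|\le C(E+\delta)$. Now use (3) and the Lipschitz dependence of $y$ on $x$. □

We next construct an approximation of $f$ that serves a whole bundle of trajectories. Let $1/h$ be an integer, and let $Q'$ be a cube of side at most $h$ with center $v_0$. Compute the Euler points

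$$
v_{i+1}=v_i+h\big(Av_i+f(ih,v_i)\big),\qquad 0\le i<1/h.
$$

There is a constant $K$ such that $|y(t,x)-v_i|\le Kh$ for $x\in Q'$ and $t\in[ih,(i+1)h]$.

Let $q_i$ be the Taylor polynomial of $f$ of degree $r-1$ at $(ih,v_i)$. Let $\pi_i$ be the metric projection onto the ball with center $v_i$ and radius $Kh$. For $t\in[ih,(i+1)h)$ put

$$
\tilde f(t,y)=q_i(t,\pi_iy),\qquad g=f-\tilde f.
$$

The construction uses $1/h$ evaluations in increasing order of time. Both $\tilde f$ and $g$ are Lipschitz in $y$ with constant $C$. On the trajectories from $Q'$ the projection is the identity, and the derivatives of $y(t,\cdot)$ of orders $1,\dots,r$ are bounded. Thus

$$
|g(t,y(t,x))|\le Ch^r,\qquad |\partial_x^\beta[g(t,y(t,x))]|\le C\qquad(x\in Q',\ |\beta|=r). \tag{8}
$$

**Lemma 2.** *Suppose that $\alpha$ lies in a given cube $Q$ of side at most $\rho$, and let $0<h\le1$. Then one sweep with at most $C(h^{-1}+\rho^\nu h^{-\nu-1})$ evaluations yields $\tilde z$ with $\|z-\tilde z\|\le Ch^r$.*

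**Proof.** Decreasing $h$ by at most a factor $2$, we may assume that $1/h$ is an integer. Divide $Q$ into $\lceil\rho/h\rceil^\nu$ cubes $Q'$ and construct $\tilde f$ for all of them side by side. This is one sweep.

For $x\in Q'$, let $\tilde y(\cdot,x)$ solve $y'=Ay+\tilde f(t,y)$, $y(0)=x$. By (8) and Gronwall's inequality, its error is at most $Ch^r$. Apply Lemma 1 to an $h^r$-net of $Q$. □

### 2.3. A randomized sweep

We shall use Freedman's inequality [13]. Let a real martingale $(Y_i)$ start at zero, with increments bounded in modulus by $b$ and with the sum of their conditional variances at most $v$. Then

$$
\mathbb P\big(\max_i|Y_i|\ge u\big)\le2\exp\Big(-\frac{u^2}{2(v+bu)}\Big).
$$

**Lemma 3.** *Let $Q$ be a cube of side at most $\rho$, and let $1/h$ be a sufficiently large integer. Put $\delta=h^{\bar r}$ and $L=\log(1/h)$. There is a randomized sweep that always uses at most*

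$$
Ch^{-1}+CL^9\big(h^{-1}\min\{1,\rho/h\}+\rho^\nu\delta^{-1/\kappa}\big) \tag{9}
$$

*evaluations and returns $\tilde z$ with $\|\tilde z\|\le R+1$. If $\alpha\in Q$, then $\|z-\tilde z\|\le CL\delta$ with probability at least $1-Ce^{-cL^2}$. If in addition $\rho\le h$, then $\mathbb E\|z-\tilde z\|\le C\delta$.*

**Proof.** Since (9) increases with $\rho$, we may assume that $Q$ has side $\rho$. Divide it into $\lceil\rho/h\rceil^\nu$ equal cubes of side $\eta\le h$. These are processed side by side, and we describe the computation for one of them, $Q'$.

*The scheme.* Put $\eta_l=2^{-l}\eta$. Let $\Pi_l$ be piecewise tensor-product Lagrange interpolation of degree $r$ on the subcubes of $Q'$ of side $\eta_l$, at equidistant nodes including the vertices. The node sets are nested, and the operators are uniformly bounded in the supremum norm. Put $\Delta_0=\Pi_0$ and $\Delta_l=\Pi_l-\Pi_{l-1}$.

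Let $l_*$ be the least $l\ge0$ with $\eta_l^r\le\delta$. Then $l_*\le CL$, and $\eta_l^r>2^{-r}\delta$ for $1\le l\le l_*$. Choose a $\delta$-net $\Gamma'$ of $Q'$ that contains the nodes of $\Pi_{l_*}$ and has at most $C\delta^{-\nu}$ points.

Put $\tau=h^{r+1}$, $t_i=i\tau$, and

$$
m_0=h^{-1},\qquad m_l=L^8\eta_l^{2r}\delta^{-2}\quad(1\le l\le l_*).
$$

We have $\tau m_l\le L^8h^r\le1$. Draw in advance independent Bernoulli variables $\beta_{l,i}$ with means $\tau m_l$, for $0\le i<1/\tau$, to be shared by all cubes. For $x\in\Gamma'$ define $\hat y_0(x)=x$, $\hat g_i(x)=g(t_i,\hat y_i(x))$, and

$$
\hat y_{i+1}=\hat y_i+\tau\big(A\hat y_i+\tilde f(t_i,\hat y_i)\big)+\sum_{l=0}^{l_*}\frac{\beta_{l,i}}{m_l}\,\Delta_l\hat g_i . \tag{10}
$$

The $l$th term requires $O(2^{l\nu})$ evaluations at time $t_i$ if $\beta_{l,i}=1$, and none otherwise. These evaluations and those defining $\tilde f$ form one sweep.

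Interpolate (10) linearly in time, and select $\tilde z$ as in Lemma 1 from the trajectories of all cubes. Replace it by $0$ if its norm exceeds $R+1$. Also return $0$, without evaluating $f$, if $\sum_i\beta_{l,i}>2m_l$ for some $l$. By Chernoff's bound, the latter event has probability at most $\sum_le^{-m_l/3}\le Ce^{-cL^2}$.

*The cost.* The numbers $2^{l\nu}m_l$, $1\le l\le l_*$, form a geometric progression. Hence the cost for one cube is at most

$$
Ch^{-1}+CL^9\big(\eta^{2r}\delta^{-2}+\eta^\nu\delta^{-\nu/r}\big).
$$

Here $\eta^{2r}\delta^{-2}=h^{-1}(\eta/h)^{2r}$. Moreover, both $h^{-\nu-1}$ and $\delta^{-\nu/r}$ are at most $\delta^{-1/\kappa}$. Multiplying by the number of cubes gives (9).

*The error.* Let $E_i=\max_{x\in\Gamma'}|\hat y_i(x)-y(t_i,x)|$. On $\Gamma'$, the function $\hat g_i$ differs from $g(t_i,y(t_i,\cdot))$ by at most $CE_i$. By (8) and the usual interpolation estimate, we have on $\Gamma'$

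$$
|\Delta_0\hat g_i|\le C(h^r+E_i),\quad |\Delta_l\hat g_i|\le C(\eta_l^r+E_i)\ \ (l\ge1),\quad |\Pi_{l_*}\hat g_i-\hat g_i|\le C(\delta+E_i). \tag{11}
$$

Introduce the martingales $Y_{l,i}=\sum_{j<i}(\beta_{l,j}/m_l-\tau)\Delta_l\hat g_j$. Summing (10) gives

$$
\hat y_i=x+\tau\sum_{j<i}\big[A\hat y_j+f(t_j,\hat y_j)+\Pi_{l_*}\hat g_j-\hat g_j\big]+\sum_lY_{l,i}.
$$

Let $T$ be the first index with $E_T>L^2\delta$, or $T=1/\tau$ if there is none. Let $Y_l^*$ be the maximum of $|Y_{l,i}(x)|$ over $i\le T$ and $x\in\Gamma'$. The exact solution satisfies the summed Euler relation up to $O(\tau)$, and $\tau\le\delta$. Thus (11) and the discrete Gronwall inequality give

$$
\max_{i\le T}E_i\le C\Big(\delta+\sum_{l=0}^{l_*}Y_l^*\Big). \tag{12}
$$

For $i<T$, (11) yields $|\Delta_0\hat g_i|\le Ch^r$ and $|\Delta_l\hat g_i|\le CL^2\eta_l^r$ for $l\ge1$. The coordinates of the stopped martingales therefore satisfy Freedman's hypotheses with

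$$
b=C\delta\sqrt h,\quad v=C\delta^2\quad(l=0),\qquad\qquad b=CL^{-6}\delta,\quad v=CL^{-4}\delta^2\quad(l\ge1).
$$

Take $u=L\delta$ in the first case and $u=\delta/L$ in the second. There are at most $h^{-C}$ combinations of cube, point, level and coordinate. So, outside an event of probability $Ce^{-cL^2}$, all cubes satisfy $Y_0^*\le CL\delta$ and $\sum_{l\ge1}Y_l^*\le C\delta$. Then (12) gives

$$
\max_{i\le T}E_i\le C(\delta+Y_0^*)\le CL\delta<L^2\delta,
$$

so that $T=1/\tau$. Lemma 1 now proves the first error bound.

If $\rho\le h$, there is only one cube. Each $Y_{0,i}$ is a polynomial, bounded by a constant times its largest value at the $(r+1)^\nu$ nodes of $\Pi_0$. Doob's inequality at these nodes gives $\mathbb E(Y_0^*)^2\le C\delta^2$. The exceptional events contribute at most $Ce^{-cL^2}\le C\delta$ to the mean error. □

## 3. Selected step sequences—upper bounds on the error

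We now chain the sweeps. An approximation with error at most $e$ locates $\alpha=z(0)$ in a subcube of $Q_0$ of side at most $2e$, which is passed to the next sweep. We start from $\tilde z=0$, whose error is at most $R$.

### 3.1. Deterministic algorithms

Put $h_0=1$ and apply Lemma 2 with steps $h_1,\dots,h_k$. The final error is at most $Ch_k^r$, and the $j$th sweep costs at most

$$
C\big(h_j^{-1}+h_{j-1}^{r\nu}h_j^{-\nu-1}\big). \tag{13}
$$

Let $r\ge2$. Then $\lambda\ge1$ and $u_{\nu+1}\ge1$, so it suffices to consider $k\le\nu+1$. Take $h_j=n^{-\min\{1,u_j\}}$. Then (13) is at most $Cn$. This follows from (6) when $u_{j-1}\le1$, and from $\nu+1-r\nu\le1$ otherwise.

Let $r=1$. Now $k$ is unbounded, and we let the costs grow geometrically, as in [9]. Take $h_j=\min\{1,2^{k-j}n^{-u_j}\}$, and omit the sweeps with $h_j=1$. For the others, (6) shows that (13) is at most $C(1+2^\nu)2^{j-k}n$.

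In both cases the total cost is at most $Cn$, with $C$ independent of $k$. Rescaling $n$ gives the following result.

**Theorem 1.** *For problems (1) and (5) in the class $\mathcal F$, there is a constant $C$ such that, for all $n,k\ge1$,*

$$
e_k^{\rm det}(n)\le Cn^{-r\min\{1,u_k\}}.
$$

### 3.2. Randomized algorithms

Discarding surplus sweeps, we may assume that $w_{k-1}\le\bar r$. For large $n$, apply Lemma 3 with

$$
1/h_j=\big\lceil n^{\min\{\bar r,w_j\}/\bar r}\big\rceil,\qquad \rho=Cn^{-w_{j-1}}\log n,\qquad j=1,\dots,k.
$$

By (7) and (9), the total cost is at most $Cn(\log n)^{\nu+9}$. All sweeps succeed except with probability $Ce^{-c\log^2n}$, and the output is always bounded. The mean error is therefore at most $Cn^{-\min\{\bar r,w_k\}}\log n$. We then rescale $n$ by a power of its logarithm.

Suppose next that $w_k>\bar r$. Choose $\theta<1$ so close to $1$ that $w=\theta w_{k-1}$ satisfies $\kappa(1+\nu w)>\bar r$. Since $\kappa\le\bar r/(\nu+1)$, this also gives $w>1$.

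Run the first $k-1$ sweeps with $n^\theta$ in place of $n$, at cost $o(n)$. In the last sweep take $h=1/n$ and $\rho=Cn^{-w}\log n\le h$. Both terms multiplied by $L^9$ in (9) are $O(n^{1-c})$. The cost is thus $O(n)$, and the last assertion of Lemma 3 applies. This proves our second upper bound.

**Theorem 2.** *For problems (1) and (5) in the class $\mathcal F$, and for every $k\ge1$, there is a constant $C$ such that*

$$
e_k^{\rm ran}(n)\le Cn^{-\min\{r+1/2,\,w_k\}}(\log n)^C,\qquad n\ge3.
$$

*If $w_k>r+1/2$, the logarithmic factor can be omitted.*

The boundary conditions entered these proofs only through the bounds on the location of the solution and through Lemma 1. Both theorems therefore hold, with $\nu=d$, for nonlinear conditions $p(z(0),z(1))=0$ with a known Lipschitz function $p$. It suffices that $F(x)=p(x,y(1,x))$ satisfy (3) on a known cube containing $\alpha$.

## 4. Arbitrary algorithms—lower bounds on the error

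The lower bounds rest on one observation. A perturbation of $f$ near the far end of a sweep moves the solution, in $\nu$ independent directions, over the part of the interval already passed. The algorithm must therefore spread its evaluations there over many candidate trajectories, and the true one receives few of them. This leaves room for a finer perturbation along the true trajectory, which plays the same role in the next sweep.

Throughout this section, $\psi$ is a smooth function supported in $(0,1)$, with $0\le\psi\le1$ and $\int\psi=1/2$.

### 4.1. Deterministic algorithms

We treat (1) and (5) together. Problem (5) is equivalent to the integral equation in (4) with $d=1$ and $G(t,s)=-\min\{t,s\}(1-\max\{t,s\})$.

In both cases there are smooth $d\times\nu$ matrix functions $H_\pm,U_\pm$ on $[1/4,3/4]$ and a constant $c_1>0$ such that

$$
G(t,s)H_\pm(s)=U_\pm(t)\quad\text{for }\pm(s-t)>0,\qquad |U_\pm(t)\xi|\ge c_1|\xi|\quad(\xi\in\mathbb R^\nu). \tag{14}
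$$

For (1), choose $d\times\nu$ matrices $W_\pm$ with $P_\pm W_\pm$ injective, and put $H_\pm(s)=e^{As}W_\pm$ and $U_\pm(t)=e^{At}P_\pm W_\pm$. For (5), put $H_+(s)=1/(1-s)$, $U_+(t)=-t$, $H_-(s)=1/s$ and $U_-(t)=t-1$.

**Lemma 4.** *There is a constant $c_0\in(0,1)$, independent of $n$ and $k$, with the following property. Let $h_0\ge\dots\ge h_k>0$, $\ell_j\ge h_j$ and $\sum_{j=0}^k\ell_j\le1/8$. Suppose that*

$$
n\le\frac{\ell_{j+1}}{4h_{j+1}}\Big(\frac{c_0\ell_jh_j^r}{h_{j+1}}\Big)^{\nu},\qquad 0\le j<k. \tag{15}
$$

*Then $e_k^{\rm det}(n)\ge c_0\ell_kh_k^r$.*

**Proof.** Fix an algorithm and a small constant $a\in(0,1)$. Let $\chi(y)=\chi_0(|y|^2)$ be smooth, equal to $1$ for $|y|\le1/2$, and supported in $|y|<1$.

For $j=0,\dots,k$ we construct:

- an interval $J_j\subset[1/4,3/4]$ of length $\frac12-2\sum_{i<j}\ell_i$;
- a function $f^{(j)}\in\mathcal F$ that vanishes for $t\in J_j$;
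- a curve $Z_j(t)=\sum_{i<j}U_{\sigma_i}(t)\xi_i$, where $\sigma_i\in\{+,-\}$ and $|\xi_i|\le a\ell_ih_i^r$.

They will have the following property.

$(*)$ *On input $f^{(j)}$, the first $j$ sweeps place at most $\ell_j/(4h_j)$ points in the tube $\{(t,y):t\in J_j,\ |y-Z_j(t)|<h_j\}$.*

We start from $J_0=[1/4,3/4]$, $f^{(0)}=0$ and $Z_0=0$.

*The perturbation.* Let $\sigma_j$ be the direction of sweep $j+1$ on input $f^{(j)}$, and put $\sigma_k=+$. If $\sigma_j=+$, let $I_j$ be the rightmost subinterval of $J_j$ of length $\ell_j$, and obtain $J_{j+1}$ by removing the rightmost part of length $2\ell_j$ from $J_j$. If $\sigma_j=-$, use the left end instead.

The interval $I_j$ contains at least $\ell_j/(2h_j)$ disjoint open intervals of length $h_j$. By $(*)$, over at least $\ell_j/(4h_j)$ of them the tube contains no point of the first $j$ sweeps. Let $\psi_j$ be the sum of the copies of $\psi$ transferred to these free intervals by affine changes of the argument. Then $\int\psi_j\ge\ell_j/8$. For $\xi\in\mathbb R^\nu$ with $|\xi|\le a\ell_jh_j^r$, define

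$$
f_\xi(t,y)=f^{(j)}(t,y)+\frac{\psi_j(t)}{\int\psi_j}\;\chi\Big(\frac{y-Z_j(t)}{h_j}\Big)H_{\sigma_j}(t)\xi. \tag{16}
$$

The derivatives of $Z_j$ are bounded independently of $j$, since $\sum|\xi_i|\le1$. The added term therefore has $C^r$ norm at most $Ca$. Terms added at different stages have disjoint supports in time, so the same bound holds for $f_\xi$. Thus $f_\xi\in\mathcal F$ if $a$ is small.

The added term vanishes near every point of the first $j$ sweeps. These sweeps, and the direction of the next one, are consequently the same for all $\xi$.

*The choice of $\xi_j$, for $j<k$.* The runs on the inputs $f_\xi$ agree until sweep $j+1$ makes an evaluation with $t\in I_j$, or ends. Having entered $I_j$, this sweep cannot return to $J_{j+1}$. Hence the points of the first $j+1$ sweeps with $t\in J_{j+1}$ do not depend on $\xi$. There are at most $n$ of them.

Take a maximal $(2h_{j+1}/c_1)$-separated set in the ball $|\xi|\le a\ell_jh_j^r$. By comparison of volumes, it has at least $\big(c_1a\ell_jh_j^r/(2h_{j+1})\big)^\nu$ elements. By (14), the corresponding open tubes of radius $h_{j+1}$ around $Z_j+U_{\sigma_j}\xi$ are disjoint.

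Let $c_0\le c_1a/2$. Then (15) shows that one of these tubes contains at most $\ell_{j+1}/(4h_{j+1})$ of the points. Call its parameter $\xi_j$ and put $f^{(j+1)}=f_{\xi_j}$. This proves $(*)$ for $j+1$.

*The last stage.* For $j=k$, fix $\xi$ with $|\xi|=a\ell_kh_k^r$. The inputs $f_\xi$ and $f_{-\xi}$ give the same information in all $k$ sweeps. To find their solutions, let $\xi_k=\pm\xi$ and put

$$
\phi_i(s)=\frac{\psi_i(s)}{\int\psi_i}H_{\sigma_i}(s)\xi_i,\qquad z(t)=\sum_{i=0}^k\int_0^1G(t,s)\phi_i(s)\,ds.
$$

For $t\in J_j$, the terms with $i<j$ add up to $Z_j(t)$, by (14). The remaining terms have total norm at most $C\sum_{i\ge j}|\xi_i|\le Cah_j^r\le h_j/2$, if $a$ is small.

All the cutoffs $\chi$ in (16) thus equal $1$ along $z$ on their intervals $I_j$. Hence $f_{\xi_k}(t,z(t))=\sum_i\phi_i(t)$, and $z$ is the solution.

On $J_{k+1}$, the two solutions differ by $2U_+(t)\xi$. The algorithm therefore has error at least $c_1a\ell_kh_k^r$ for one of them. □

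The last stage alone gives the familiar bound that holds without any restriction on the order of evaluations. Run the whole algorithm on $f=0$, and take $\ell_0=1/8$ and $h_0=1/(32n)$. The tube around $Z_0=0$ contains at most $n=\ell_0/(4h_0)$ points, so

$$
e_k^{\rm det}(n)\ge cn^{-r}\qquad\text{for all }k. \tag{17}
$$

It remains to select the parameters when $u_k<1$.

If $r\ge2$, then $k\le\nu$. Take $\ell_j=\ell=1/(8\nu+8)$ and $h_j=b_jn^{-u_j}$. Here $b_0=\ell$, and $0<b_{j+1}\le b_j$ is chosen so that $4b_{j+1}^{\nu+1}\le\ell(c_0\ell b_j^r)^\nu$. Then (15) follows from (6), and Lemma 4 gives $e_k^{\rm det}(n)\ge cn^{-ru_k}$.

If $r=1$, then $u_j=1-\lambda^j$. Put $q=2^{\nu+1}$. When $n^{\lambda^k}<q^{\nu+1}$, the bound $e_k^{\rm det}(n)\ge cn^{-u_k}$ already follows from (17). Otherwise take

$$
\ell_j=2^{j-k}/16,\qquad h_j=b\,q^{j-k}n^{-u_j},\qquad b=\frac{c_0^\nu}{2(16q)^{\nu+1}}.
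$$

We have $h_j\le\ell_j$, $\sum\ell_j\le1/8$, and $h_{j+1}/h_j=qn^{-\lambda^j/(\nu+1)}\le1$. By (6), condition (15) holds with equality. Lemma 4 gives $e_k^{\rm det}(n)\ge(c_0b/16)\,n^{-u_k}$, with a constant independent of $k$.

### 4.2. Randomized algorithms

We now consider problem (1). By Bakhvalov's averaging argument [1], it suffices to construct a random $f\in\mathcal F$ on which every deterministic algorithm has a large mean error.

Put $\ell=1/(4k+4)$. For each *level* $j=0,\dots,k$ define two intervals,

$$
I_j^-=[2j\ell,(2j+1)\ell],\qquad I_j^+=1-I_j^-.
$$

The intervals of level $j+1$ lie between those of level $j$. Let $1\ge h_0\ge\dots\ge h_k>0$, and let $1\le M_j\le1/h_j$ be integers. These parameters are chosen later. Divide each $I_j^\sigma$ into $M_j$ equal blocks.

Let $\omega_0,\dots,\omega_k$ be independent shifts, uniform in $[0,1)^d$. The *cells* of level $j$ are the cubes $h_j(\omega_j+\gamma+[0,1)^d)$, $\gamma\in\mathbb Z^d$, that meet the unit ball. To each level $j$, side $\sigma$, cell $\gamma$ and block $i$, attach a vector $X_{j,\sigma,\gamma,i}$ uniform in $[-1,1]^d$. These vectors are independent of each other and of the shifts.

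Put $\vartheta=1/(32d(k+1))$. Let $\chi$ now be smooth, supported in $(0,1)^d$, and equal to $1$ on $[\vartheta,1-\vartheta]^d$. On the $i$th block of $I_j^\sigma$, with left end $t_*$, define

$$
f(t,y)=ah_j^r\,\psi\Big(\frac{M_j(t-t_*)}{\ell}\Big)\sum_\gamma\chi\Big(\frac{e^{-At}y}{h_j}-\omega_j-\gamma\Big)e^{At}X_{j,\sigma,\gamma,i}. \tag{18}
$$

Put $f=0$ at all other times. The terms have disjoint supports within a fixed bounded set, and $M_j\le1/h_j$. Hence the $C^r$ norm of $f$ is at most $Ca$, and $f\in\mathcal F$ for a small constant $a$.

To describe the solution, put $S_0=0$. Let $\gamma_j$ be the cell of level $j$ containing $S_j$, and set

$$
S_{j+1}=S_j+\frac{a\ell h_j^r}{2M_j}\sum_{\sigma=\pm}\sum_{i=1}^{M_j}P_\sigma X_{j,\sigma,\gamma_j,i}. \tag{19}
$$

For small $a$, all $S_j$ lie in the unit ball. Let $\mathcal B$ be the event that each of $S_0,\dots,S_k$ is at distance at least $2\vartheta h_j$ from the boundary of its cell. Since $S_j$ is independent of $\omega_j$, we have $\mathbb P(\mathcal B)\ge1-4d\vartheta(k+1)=7/8$.

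Let $\phi(t)$ be obtained from (18) by keeping only the term $\gamma=\gamma_j$ and replacing $\chi$ by $1$. Put $z(t)=\int_0^1G(t,s)\phi(s)\,ds$. For $t\in I_j^\pm$, the levels below $j$ contribute exactly $S_j$ to $e^{-At}z(t)$, by (4). The other levels contribute at most $Cah_j^r\le\vartheta h_j$, if $a$ is small. On $\mathcal B$ we therefore have $f(t,z(t))=\phi(t)$. Thus $z$ is the solution, and

$$
z(1/2)=e^{A/2}S_{k+1}\qquad\text{on }\mathcal B. \tag{20}
$$

Given the shifts, the result of an evaluation at $(t,y)$ depends on at most one vector $X$: the one attached to the block containing $t$ and the cell containing $e^{-At}y$. We say that the evaluation *reads* this vector. The history of the computation is taken to include the shifts and all vectors read. Put $\rho_j=h_j^rM_j^{-1/2}$.

**Lemma 5.** *Fix $j$, and stop the algorithm at a moment determined by its history. Let $\mathcal G$ be the $\sigma$-field generated by this history and by all vectors of levels other than $j$. Consider the event that, for some side $\sigma$, at least $M_j/2$ of the vectors $X_{j,\sigma,\gamma_j,i}$ are unread. On this event, for every $u>0$ and every $\mathcal G$-measurable point $y$,*

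$$
\mathbb P\big(|S_{j+1}-y|\le u\mid\mathcal G\big)\le C(u/\rho_j)^\nu.
$$

**Proof.** Fix the shifts and the other levels. This fixes $S_j$ and $\gamma_j$. For any set of indices of level $j$, the event that precisely these vectors have been read depends only on these vectors. So does the history on that event. Conditionally on $\mathcal G$, the unread vectors are therefore still independent and uniform.

By (2), $P_\sigma$ has a nonsingular $\nu\times\nu$ submatrix. Among the $m\ge M_j/2$ unread vectors in question, leave free the $\nu$ coordinates corresponding to its columns, and condition on everything else.

A sum of $m$ independent variables uniform in $[-1,1]$ has density at most $C/\sqrt m$. This is clear for $m=1$, and for $m\ge2$ it follows by Fourier inversion from $\int_{\mathbb R}|\sin x/x|^m\,dx\le C/\sqrt m$. By (19), the $\nu$ coordinates of $S_{j+1}$ corresponding to the rows of the submatrix have joint density at most $C\rho_j^{-\nu}$. □

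Let $\mathcal A_j$ be the event that the first $j$ sweeps read at most $M_j/2$ vectors attached to the cell $\gamma_j$ of level $j$. The event $\mathcal A_0$ is certain.

For $j<k$, let $\sigma$ be the direction of sweep $j+1$. Stop the algorithm just before this sweep first evaluates in or beyond $I_j^\sigma$, or at its end if it never does. At this moment we have two facts.

- On $\mathcal A_j$, at least $M_j/2$ of the vectors $X_{j,\sigma,\gamma_j,i}$ are unread.
- All evaluations of level $j+1$ in the first $j+1$ sweeps have already been made.

The event $\mathcal A_j$ and the cells of those evaluations are $\mathcal G$-measurable. By Lemma 5, on $\mathcal A_j$ each of these at most $n$ cells contains $S_{j+1}$ with conditional probability at most $C(h_{j+1}/\rho_j)^\nu$. Markov's inequality gives

$$
\mathbb P(\mathcal A_j\setminus\mathcal A_{j+1})\le Cn\,\frac{h_{j+1}^\nu}{M_{j+1}}\,\rho_j^{-\nu}. \tag{21}
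$$

We now choose the parameters, using constants $1=b_0\ge b_1\ge\dots\ge b_k>0$.

- If $\nu\ge2r$, then $\kappa=r/\nu$. Take $h_j=(b_jn^{-w_j})^{1/r}$ and $M_j=1$.
- If $\nu<2r$, then $\kappa=\bar r/(\nu+1)$. Take $h_j=(b_jn^{-w_j})^{1/\bar r}$ and $M_j=\lfloor1/h_j\rfloor$.

In both cases $\rho_j\ge b_jn^{-w_j}$ and $h_j^\nu/M_j\le2(b_jn^{-w_j})^{1/\kappa}$. By (7), the right-hand side of (21) is at most $Cb_{j+1}^{1/\kappa}b_j^{-\nu}$. Choose the $b_j$ successively so that this is at most $1/(8k)$. Then $\mathbb P(\mathcal A_k)\ge7/8$.

Finally, apply Lemma 5 at the end of the computation, with $j=k$ and $y=e^{-A/2}\tilde z(1/2)$. For small $c$, the probability that $\mathcal A_k$ holds and $|S_{k+1}-y|\le c\rho_k$ is at most $1/4$. By (20), the error is at least a constant times $n^{-w_k}$ with probability at least $1/2$.

For a bound independent of the number of sweeps, use level $0$ alone, with $M_0=1/h_0=2n$. No algorithm reads more than $M_0/2$ vectors. The final argument then gives mean error at least $cn^{-\bar r}$.

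The results of this section are collected in the next theorem.

**Theorem 3.** *Consider the class $\mathcal F$, with $r\ge1$ and $\nu\ge1$.*

(i) *For problems (1) and (5), there is $c>0$ such that, for all $n,k\ge1$,*

$$
e_k^{\rm det}(n)\ge c\,n^{-r\min\{1,u_k\}}.
$$

(ii) *For problem (1) and every $k\ge1$, there is $c(k)>0$ such that, for all $n\ge1$,*

$$
e_k^{\rm ran}(n)\ge c(k)\,n^{-\min\{r+1/2,\,w_k\}}.
$$

*Moreover, $e_k^{\rm ran}(n)\ge cn^{-r-1/2}$ with $c$ independent of $k$.*

Both constructions leave gaps between successive levels. The lower bounds therefore remain valid if a sweep may step back from the farthest time it has reached by a sufficiently small fixed amount, depending on $k$ and $\nu$. This covers implicit stages and rejected steps of short length.

## 5. Application

We return to the question of how many shots are compatible with the optimal cost found in [9]. Let

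$$
\operatorname{comp}_k(\varepsilon)=\min\{n:e_k^{\rm det}(n)\le\varepsilon\}.
$$

Theorems 1 and 3 determine its order uniformly in $k$.

For $r\ge2$, the cost is of order $\varepsilon^{-1/r}$ exactly when $u_k\ge1$. If $\lambda>1$, this condition reads $\lambda^k\ge1+(\nu+1)(\lambda-1)=\nu(r-1)$. The only remaining case with $r\ge2$ is $r=2$, $\nu=1$, where $u_k=k/2$.

For $r=1$, the cost is of order $\varepsilon^{-1/(1-\lambda^k)}$. This is $O(1/\varepsilon)$ exactly when $\lambda^k\log(1/\varepsilon)$ stays bounded. We obtain the following answer.

**Theorem 4.** *For problems (1) and (5) in the class $\mathcal F$, with $\nu\ge1$,*

$$
\operatorname{comp}_k(\varepsilon)=\Theta\big(\varepsilon^{-1/(r\min\{1,u_k\})}\big)\qquad\text{as }\varepsilon\to0,
$$

*uniformly in $k$. If $r\ge2$, the least number of sweeps for which the cost is $O(\varepsilon^{-1/r})$ is*

$$
k^*=\left\lceil\frac{\log\big(\nu(r-1)\big)}{\log\big(r\nu/(\nu+1)\big)}\right\rceil,
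$$

*with $k^*=2$ when $r=2$ and $\nu=1$. If $r=1$, then $k(\varepsilon)$ sweeps allow the cost $O(1/\varepsilon)$ if and only if*

$$
k(\varepsilon)\ge\frac{\log\log(1/\varepsilon)}{\log(1+1/\nu)}-O(1).
$$

For the scalar problem (5), one sweep costs $\Theta(\varepsilon^{-2/r})$. Two sweeps are optimal when $r\ge2$, while for $r=1$ the cost with $k$ sweeps is $\Theta(\varepsilon^{-1/(1-2^{-k})})$. For a system with $r=\nu=2$, the costs with one, two and three sweeps are of order $\varepsilon^{-3/2}$, $\varepsilon^{-9/14}$ and $\varepsilon^{-1/2}$.

Randomization removes the exceptional behavior at $r=1$. In that case $w_k=k/\nu$ for $\nu\ge2$, while for $\nu=1$ the sequence begins $3/4,\ 21/16,\ 111/64$. Thus $\nu+1$ randomized sweeps already give error $o(1/n)$.

For all $r,\nu\ge1$, the sequence $w_k$ eventually exceeds $r+1/2$. By Theorems 2 and 3, the unrestricted randomized complexity of (1) in $\mathcal F$ is therefore $\Theta(\varepsilon^{-1/(r+1/2)})$, with no logarithmic factor. It is attained with a bounded number of sweeps.

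Finally, we let the dimension vary. Take $A=0$, $B_0=B_1=I$ and $D=\mu=1$, so that $\nu=d$. In (14) we may use $H_\pm=I$ and $U_\pm=\mp I/2$. We have $|G|=1/2$, the curves $Z_j$ are constant, and the derivatives of $\chi_0(|y|^2)$ have operator norms bounded independently of $d$. For the functions (16), $F(x)-2x$ has Lipschitz constant at most $e^{Ca}-1$, with $C$ depending only on $r$. Consequently, $a$ and $c_0$ in Lemma 4 depend only on $r$.

Choose $\ell_j=2^{-j-4}$, $h_0=\ell_0$ and $h_{j+1}=c_0\ell_jh_j^r/8$. Then $h_{j+1}\le\ell_{j+1}/4$, so (15) holds for $n\le8^d$. Lemma 4 bounds the error from below by $8h_{k+1}$. For $r\ge2$,

$$
\log\frac1{h_{k+1}}\le r^{k+1}\Big(\log16+\sum_{j\ge0}r^{-j-1}\log\frac{2^{j+7}}{c_0}\Big)\le Cr^k,
$$

again with $C$ depending only on $r$. This gives our last result.

**Theorem 5.** *Let $r\ge2$. Consider $z'=f(t,z)$, $z(0)+z(1)=0$ in $\mathbb R^d$, with $f\in\mathcal F$ and $D=\mu=1$. Every deterministic algorithm that has error at most $\varepsilon\le1/3$ and uses at most $8^d$ evaluations needs at least*

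$$
\frac{\log\log(1/\varepsilon)}{\log r}-C_r
$$

*sweeps, where $C_r$ depends only on $r$.*

Thus the $\log\log(1/\varepsilon)$ shots of [9] can be replaced by a constant number in fixed dimension, but their order cannot be reduced when the dimension is large compared with the logarithm of the cost.

Three questions are not settled here: the exact logarithmic factor in Theorem 2 when $w_k\le r+1/2$, the randomized lower bounds for the special form (5), and the corresponding trade-off for the general linear information also considered in [8,9].
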